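\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\MMS}{\mathsf{MMS}}

\title{Allocating Chores with Conflicts of Interest:\\ A Sharp Threshold for EFX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papers are to be assigned to $n$ reviewers. Every reviewer pays the same inherent cost for a paper, unless she has a conflict of interest with it, in which case her cost is infinite and she cannot receive it. Lin, Wu and Zhou showed that EFX allocations may fail to exist in this model. We ask how many conflicts EFX can tolerate.

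Suppose that each paper has at most $a$ conflicts and each reviewer has at most $b$, where $1\le a<n$ and $b\ge 1$. We show that an EFX allocation is guaranteed if and only if $a+b\le n$. Existence holds for every monotone inherent cost function. For additive costs, an EFX allocation can be computed in polynomial time when $a+b\le n$, while deciding existence is NP-complete when $a+b=n+1$.

We also combine conflicts with bids, which make a paper free for the bidder. Suppose that costs are additive, that $a,b\le d$, and that we are given a set of $3d$ reviewers such that every paper with a bid has a bidder outside this set. Then we compute an EFX allocation with at most twice the optimal social cost, and this ratio is tight.
\end{abstract}

\section{Introduction}

In the fair allocation of indivisible chores, a set $M$ of $m$ items must be divided among a set $N$ of $n$ agents, each of whom wants to keep her cost low. A standard example is the assignment of papers to reviewers. Such assignments are subject to conflicts of interest: a reviewer may not handle her own paper or a paper by a close colleague. In this work we study the effect of these conflicts on fairness.

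\paragraph{EFX Allocations for Chores.}
An allocation is envy-free up to any item (EFX)~\cite{CKM} if no agent envies another once any single item is removed from her own bundle. It is envy-free up to one item (EF1)~\cite{LMMS,Budish} if the removal of some item suffices. He and Tao~\cite{HT} recently showed that EFX allocations need not exist for additive costs when $n\ge4$. Existence therefore depends on the structure of the costs. It is known, for example, when all agents order the items in the same way~\cite{ALMWZ}, when costs are binary~\cite{TWYZ}, and when $m\le 2n$~\cite{KMS}.

\paragraph{Restricted Additive Functions.}
Lin, Wu and Zhou~\cite{LWZ} modelled reviewing by giving each item $e$ an inherent cost $c(e)$ and assuming $c_i(e)\in\{0,c(e)\}$, where cost $0$ represents a bid. They proved that there is always an allocation that is EFX, satisfies the maximin share (MMS) guarantee~\cite{Budish}, and has at most twice the optimal social cost. In an appendix they defined \emph{$\infty$-restricted} instances, where $c_i(e)\in\{c(e),\infty\}$ and nobody may receive an item of infinite cost. They gave such an instance with no EFX allocation.

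Infinite costs describe conflicts of interest. However, in that counterexample every item is forbidden to six of the eight agents, whereas a reviewer usually has few conflicts. This leads to our question:
\begin{center}
\emph{How many conflicts of interest can be allowed before EFX allocations cease to exist?}
\end{center}

\subsection{Discussion on Existing Algorithms}

Two natural algorithms fail even when every agent and every item has at most one conflict. The algorithm of~\cite{LWZ} first computes a partition that is EFX with respect to (w.r.t.) $c$, and decides afterwards who receives each bundle. Consider Table~\ref{tab:partition}.

\begin{table}[htb]
\centering
\begin{tabular}{cccccc}
\toprule
\textbf{Agent} & $e_1$ & $e_2$ & $f_1$ & $f_2$ & $f_3$\\
\midrule
1 & $10$ & $10$ & $\infty$ & $1$ & $1$\\
2 & $10$ & $10$ & $1$ & $\infty$ & $1$\\
3 & $10$ & $10$ & $1$ & $1$ & $\infty$\\
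\bottomrule
\end{tabular}
\caption{A hard instance for partitioning first and assigning afterwards.}\label{tab:partition}
\end{table}

Every partition has a bundle of inherent cost at most $3$. Hence the only partition that is EFX w.r.t.\ $c$ is $\{e_1\},\{e_2\},\{f_1,f_2,f_3\}$, and nobody can receive its last bundle. Nevertheless, the allocation $(\{f_2,f_3\},\{e_1,f_1\},\{e_2\})$ is EFX, because the first bundle has infinite cost for agent~$2$.

\begin{observation}\label{obs:invisible}
An algorithm must use the fact that an agent does not envy a bundle she is forbidden to take. If conflicts in other agents' bundles were counted at their inherent cost, or at cost zero, EFX would already fail in Table~\ref{tab:partition}.
\end{observation}

The algorithm of Aziz et al.~\cite{ALMWZ} hands out items in decreasing order of cost. It eliminates envy cycles and gives the next item to an agent who envies nobody.

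\begin{table}[htb]
\centering
\begin{tabular}{cccc}
\toprule
\textbf{Agent} & $e_1$ & $e_2$ & $e_3$\\
\midrule
1 & $3$ & $2$ & $1$\\
2 & $3$ & $2$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{A hard instance for envy-cycle elimination.}\label{tab:cycle}
\end{table}

In Table~\ref{tab:cycle} it may give $e_1$ to agent~$1$ and $e_2$ to agent~$2$. There is no envy cycle, and giving $e_3$ to agent~$1$ violates EFX. If the agents first swap bundles, then agent~$1$ can take $e_3$.

\begin{observation}\label{obs:worse}
To extend a partial EFX allocation, we may need an exchange of bundles that makes some agent worse off.
\end{observation}

\subsection{Our Results}

We determine the exact number of conflicts that can be allowed.

\medskip\noindent
\textbf{Main Result} (Theorems~\ref{thm:main}, \ref{thm:poly} and~\ref{thm:tight})\textbf{.}
\emph{Let $1\le a<n$ and $b\ge1$. All $\infty$-restricted instances with $n$ agents, at most $a$ conflicts per item and at most $b$ conflicts per agent admit EFX allocations if and only if $a+b\le n$. In that case an EFX allocation exists for every monotone inherent cost function, and it can be computed in polynomial time when the function is additive.}
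\medskip

For example, every paper may exclude $\lfloor n/2\rfloor$ reviewers while every reviewer is excluded from $\lfloor n/2\rfloor$ papers. The positive results hold under a weaker, local condition (Definition~\ref{def:sparse}). At $a+b=n+1$ even EF1 can fail, and deciding whether an EFX allocation exists is NP-complete.

For additive costs we obtain share guarantees under the same condition. EFX is compatible with exact MMS, although this constrains only the agents without conflicts, since all others have infinite maximin share. We therefore also consider a finite share for every agent, in which each of her conflicts is set aside as a bundle of its own. The polynomial-time algorithm gives every agent at most $4/3$ times this share.

Following Observations~\ref{obs:invisible} and~\ref{obs:worse}, we replace the envy graph by a graph in which an agent points to every bundle she is allowed to take. Consider a sink component of this graph. Its members envy nobody outside it, and any one of them can obtain her favorite bundle by an exchange within it. Each member has a conflict in every outside bundle, so the component is large. When $a+b\le n$, it is too large for all its members to have a conflict with the same unallocated item.

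We then allow conflicts and bids together, so that $c_i(e)\in\{0,c(e),\infty\}$.

\medskip\noindent
\textbf{Second Result} (Theorem~\ref{thm:bids})\textbf{.}
\emph{Suppose that costs are additive and that every agent and every item has at most $d$ conflicts, where $d\ge1$. Given a set of $3d$ agents such that every item with a bid has a bidder outside this set, we can compute in polynomial time an EFX allocation with at most twice the optimal social cost. The ratio $2$ is optimal for every $d$.}
\medskip

The corresponding statement for $d=0$ is the EFX and efficiency guarantee of~\cite{LWZ}. We do not know whether the assumption on the $3d$ agents can be removed.

\subsection{Other Related Works}

\paragraph{Identical Costs.}
Without conflicts, an $\infty$-restricted instance has identical costs. EFX allocations then exist for all monotone costs, by the leximin argument of Plaut and Roughgarden~\cite{PR} or the Add-and-Fix algorithm of Barman, Narayan and Verma~\cite{BNV}. We borrow the leximin potential, and the idea of adding an item and then removing items until EFX is restored. Our polynomial-time algorithm extends Graham's longest processing time rule~\cite{Graham}, and the ratio $4/3$ comes from his analysis. The use of strongly connected components to rearrange a matching is classical~\cite{DM}.

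\paragraph{Eligibility and Conflict Constraints.}
Allocations in which each agent may receive only certain items are also called orientations. Deligkas et al.~\cite{DEGK} study them for goods. Hsu and King~\cite{HK} give algorithms and hardness results for chores that have at most two eligible agents and cost zero to the others. Biburger, Megow and Shahkarami~\cite{BMS} study EF1-type guarantees under eligibility constraints when items arrive online. A separate line of work considers conflicts between pairs of items, which may not share a bundle~\cite{HH,MS}.

\section{Preliminary}

A \emph{bundle} is a subset of $M$. We write $B+e$ and $B-e$ for the addition and removal of an item. The \emph{inherent cost} $c:2^M\to\mathbb{R}_{\ge0}$ satisfies $c(\emptyset)=0$ and is additive unless stated otherwise. It is \emph{monotone} if $c(B)\le c(B')$ whenever $B\subseteq B'$.

Each agent $i$ has a set $F_i\subseteq M$ of \emph{conflicts}. Let $d_i=|F_i|$, and let $d_e$ be the number of agents in conflict with item $e$. Agent $i$ \emph{sees} bundle $B$ if $B\cap F_i=\emptyset$. Note that among $n$ disjoint bundles she sees at least $n-d_i$.

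\begin{definition}[$\infty$-Restricted Instances]
An instance is $\infty$-restricted if $c_i(B)=c(B)$ when agent $i$ sees $B$, and $c_i(B)=\infty$ otherwise.
\end{definition}

A \emph{partition} consists of $n$ disjoint, possibly empty bundles that have not been assigned to agents. A \emph{partial allocation} $\bX=(X_1,\dots,X_n)$ consists of disjoint bundles such that every agent $i$ sees $X_i$. It is an \emph{allocation} if the bundles cover $M$. Its \emph{social cost} is $sc(\bX)=\sum_i c_i(X_i)$.

Let $\hat c(B)=\max_{e\in B}c(B-e)$, with $\hat c(\emptyset)=0$, and define $\hat c_i$ in the same way.

\begin{definition}[EFX and EF1]
Given $n$ disjoint bundles, one of them, $B$, is \emph{EFX-feasible} to agent $i$ if she sees $B$ and $\hat c_i(B)\le c_i(B')$ for each of the bundles $B'$. A partial allocation is EFX if every $X_i$ is EFX-feasible to $i$. It is EF1 if for all $i,j$ with $X_i\neq\emptyset$, some $e\in X_i$ satisfies $c_i(X_i-e)\le c_i(X_j)$.
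\end{definition}

A bundle stays EFX-feasible when other bundles gain items or change hands. We call a partition \emph{balanced} if $\hat c(B)\le c(B')$ for all its bundles $B,B'$.

\begin{definition}[MMS and Adjusted Share]
The maximin share $\MMS_i$ is the minimum of $\max_j c_i(B_j)$ over all partitions of $M$ into $n$ bundles. An allocation is MMS if $c_i(X_i)\le\MMS_i$ for all $i$. If $d_i<n$, the \emph{adjusted share} $\mu_i$ is the minimum of $\max_j c_i(B_j)$ over all divisions of $M\setminus F_i$ into $n-d_i$ bundles.
\end{definition}

If $F_i=\emptyset$ then $\mu_i=\MMS_i$. Otherwise $\MMS_i$ is infinite, while $\mu_i$ is finite.

\begin{definition}[Sparse Instances]\label{def:sparse}
An instance is \emph{sparse} if for every item $e$ and every nonempty set $A$ of agents in conflict with $e$, some $i\in A$ has $d_i\le n-|A|$.
\end{definition}

In particular, an instance is sparse if $d_i+d_e\le n$ whenever $e\in F_i$. In a sparse instance every agent has $d_i<n$.

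The \emph{visibility graph} of a partial allocation $\bX$ has vertex set $N$, and an arc $i\to j$ whenever $i$ sees $X_j$. A nonempty set of agents is \emph{closed} if no arc leaves it. An inclusion-minimal closed set is strongly connected.

Suppose that $i$ sees $X_j$ and that $j=j_0\to j_1\to\dots\to j_t=i$ is a simple path. A \emph{rotation} gives $X_j$ to $i$ and gives $X_{j_{s+1}}$ to $j_s$ for every $s<t$. Every agent still sees her own bundle. Let
\[
\ell_i=\min_{j\in N}c_i(X_j),
\]
and call a bundle attaining this minimum a \emph{favorite} of $i$. Any agent in a minimal closed set can obtain a favorite bundle by a rotation within that set.

\section{EFX and MMS Allocations}

In this section we consider instances with conflicts but without bids.

\begin{theorem}\label{thm:main}
Every sparse $\infty$-restricted instance with a monotone inherent cost function admits an EFX allocation. If the function is additive, the instance admits an allocation that is both EFX and MMS.
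\end{theorem}

The proof uses sparsity only through the following lemma.

\begin{lemma}\label{lem:closed}
Consider a partial allocation of a sparse instance, a closed set $A$ and an unallocated item $e$. Then some agent of $A$ has no conflict with $e$.
\end{lemma}
\begin{proof}
Every $i\in A$ has a conflict in each of the $n-|A|$ bundles held outside $A$. If all agents of $A$ also had a conflict with $e$, they would all have $d_i\ge n-|A|+1$, contradicting sparsity.
\end{proof}

To prove Theorem~\ref{thm:main}, we may assume that $c(B+e)>c(B)$ whenever $e\notin B$. Indeed, let $c'(B)=c(B)+\epsilon|B|$. For sufficiently small $\epsilon>0$, the inequality $c'(B)\le c'(B')$ implies $c(B)\le c(B')$. Hence EFX and MMS w.r.t.\ $c'$ imply the same properties w.r.t.\ $c$. Moreover, $c'$ is additive if $c$ is.

\subsection{Description of the Algorithm}

Algorithm~\ref{alg:main} has two phases. Phase~1 is needed only for MMS. For non-additive costs we skip it, and start Phase~2 with empty bundles and $A_0=N$.

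\paragraph{Phase 1: Serve the agents without conflicts.}
We start from a balanced MMS partition w.r.t.\ $c$. We remove items, keeping the partition balanced, until its bundles can be assigned to distinct agents who see them. If items were removed, we identify a closed set $A_0$ in which every agent has a conflict. The agents outside $A_0$ keep their bundles from then on.

\paragraph{Phase 2: Complete the allocation.}
Each round works with a minimal closed set $A\subseteq A_0$. An item $z\notin F_i$ is \emph{available} to agent $i\in A$ if
\begin{itemize}
\item $z$ is unallocated, or
\item $z\in X_j$ for some $j\in A$, and $c(X_j-z)>\ell_i$.
\end{itemize}
Among the agents of $A$ with an available item, we choose one with the smallest $\ell_i$. She obtains a favorite bundle by a rotation and adds the available item to it. This may violate EFX, so we then remove items until EFX holds again.

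\begin{algorithm}[htb]
\caption{Computation of EFX and MMS Allocations for Sparse Instances}\label{alg:main}
\KwIn{A sparse $\infty$-restricted instance}
\tcp{Phase 1: Serve the agents without conflicts}
Compute a balanced MMS partition $\bB$ of $M$ w.r.t.\ $c$\;
\While{the bundles of $\bB$ cannot be assigned to distinct agents who see them}{
  Choose a nonempty bundle with maximum $\hat c$ and remove its cheapest item\;
}
Let $\bX$ be such an assignment; if no item was removed, \Return $\bX$\;
Let $A_0$ be the set of agents reachable from the holder of the last bundle that lost an item\;
\tcp{Phase 2: Complete the allocation}
\While{some item is unallocated}{
  Choose a minimal closed set $A\subseteq A_0$\;
  Choose $i\in A$ and an item $z$ available to $i$, with $\ell_i$ as small as possible\;
  Rotate within $A$ so that $i$ holds a favorite bundle, and move $z$ into it\;
  \While{there are agents $k,j$ and an item $e\in X_k$ with $c(X_k-e)>c_k(X_j)$}{
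    Remove $e$ from $X_k$ and leave it unallocated\;
  }
}
\KwOut{The allocation $\bX$}
\end{algorithm}

\subsection{Fairness Guarantee}

Let $\MMS_c$ denote the maximin share of an agent whose cost function is $c$.

\begin{lemma}\label{lem:phase1}
For additive costs, Phase~1 ends with a balanced partial allocation in which every bundle has inherent cost at most $\MMS_c$. If items remain unallocated, then $A_0$ is closed and every agent of $A_0$ has a conflict.
\end{lemma}
\begin{proof}
A balanced MMS partition exists, as shown in~\cite{LWZ}. To see this, take an MMS partition minimizing $\sum_B c(B)^2$. If $c(B-e)>c(B')$ for some $e\in B$, then moving $e$ to $B'$ lowers this sum without raising the maximum cost, a contradiction.

Suppose that we remove an item from $B$, and let $\tau=\hat c(B)$ before the removal. Afterwards this bundle costs $\tau$, every other bundle costs at least $\tau$, and every bundle has $\hat c$ at most $\tau$. Thus the partition stays balanced. The loop terminates because every agent sees an empty bundle.

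The set $A_0$ is closed by definition. Let $e$ be the last removed item, and let $X_j$ be the bundle that lost it. Suppose that some $i\in A_0$ has no conflict. There is a path from $j$ to $i$, so a rotation gives $X_j$ to $i$. Since she also sees $X_j+e$, the bundles could have been assigned before $e$ was removed, a contradiction.
\end{proof}

A balanced partial allocation is EFX. The next lemma shows that the removals in Phase~2 cannot undo the progress of a round.

\begin{lemma}\label{lem:round}
Consider a round of Phase~2 that starts from a partial EFX allocation $\bX$ in which $A_0$ is closed. Then $i$ and $z$ exist. Let $\ell=\ell_i$ at the start of the round. Whenever a bundle gains or loses an item during the round, its new inherent cost is greater than $\ell$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:closed}, an unallocated item is available to some agent of $A$, so $i$ and $z$ exist. In the rest of the proof, $X_j$ and $\ell_k$ refer to the start of the round.

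The bundle that gains $z$ had cost $\ell$, and its cost strictly increases. If $z$ came from another bundle, that bundle still costs more than $\ell$, because $z$ was available to $i$.

Suppose that the claim fails at a later removal, and consider the first such removal. Some agent $k$ removes an item $e$ from her current bundle $B$, and there is a current bundle $B'$ with
\begin{equation}\label{eq:first}
c_k(B')<c(B-e)\le\ell .
\end{equation}
All bundles changed so far cost more than $\ell$. Hence $B'$ is an unchanged bundle of $\bX$, and so $\ell_k\le c_k(B')<\ell$. In particular $k\ne i$. There are two cases.
\begin{itemize}
\item If $k\notin A$, then $B\subseteq X_k$. Monotonicity and~\eqref{eq:first} give $c(X_k-e)>\ell_k$, contradicting that $\bX$ is EFX.
\item If $k\in A$, then $B\subseteq X_j$ for some $j\in A$, since only $i$ has gained an item. Again $c(X_j-e)>\ell_k$. Moreover $e\notin F_k$, since $k$ holds $e$. Thus $e$ was available to $k$ at the start of the round. As $\ell_k<\ell$, this contradicts the choice of $i$.\qedhere
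\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If Phase~1 returns an allocation, it is EFX and MMS by Lemma~\ref{lem:phase1}. Otherwise, let $L$ be the minimum inherent cost of a bundle at the start of Phase~2. At that time every bundle has $\hat c$ at most $L$.

We claim that at the start of every round the partial allocation is EFX, all bundles cost at least $L$, and the agents outside $A_0$ hold their initial bundles. The last property implies that $A_0$ is still closed.

Suppose that the claim holds at the start of a round. By Lemma~\ref{lem:round}, all bundles cost at least $L$ throughout the round. Hence the inner loop never removes an item from an agent outside $A_0$. These agents neither take part in the rotation nor supply $z$. The inner loop terminates because it only removes items, and it ends with a partial EFX allocation. This proves the claim.

By Lemma~\ref{lem:round}, a round raises one bundle of cost $\ell$ above $\ell$. It leaves all other bundles of cost at most $\ell$ unchanged, and it creates no new bundle of cost at most $\ell$. Thus the vector of bundle costs, sorted in non-decreasing order, increases lexicographically. There are finitely many partial allocations, so Phase~2 terminates with an EFX allocation. This argument uses only the monotonicity of $c$.

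For additive costs, every agent without conflicts lies outside $A_0$ and pays at most $\MMS_c=\MMS_i$, by Lemma~\ref{lem:phase1}. Every other agent has $\MMS_i=\infty$. Hence the allocation is MMS.
\end{proof}

\subsection{Polynomial-Time Algorithm}

For additive costs, removals can be avoided by processing the items in decreasing order of cost. The resulting algorithm gives a finite share guarantee to every agent.

\begin{algorithm}[htb]
\caption{Polynomial-Time Computation of EFX Allocations}\label{alg:poly}
\KwIn{A sparse $\infty$-restricted instance with additive costs}
Set $X_i\gets\emptyset$ for all $i\in N$, and $A\gets N$\;
\For{each item $e$, in non-increasing order of $c(e)$}{
  Replace $A$ by a minimal closed subset of $A$\;
  Choose $i\in A$ with $e\notin F_i$, with $\ell_i$ as small as possible\;
  Rotate within $A$ so that $i$ holds a favorite bundle, and add $e$ to it\;
}
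\KwOut{The allocation $\bX$}
\end{algorithm}

The set $A$ remains closed, because the bundles held outside it do not change. Thus agent $i$ exists by Lemma~\ref{lem:closed}.

\begin{lemma}\label{lem:poly}
Throughout Algorithm~\ref{alg:poly}, every bundle seen by an agent $k\in A$ is EFX-feasible to her and costs at most $\frac43\mu_k$.
\end{lemma}
\begin{proof}
The statement holds for empty bundles. Suppose that $e$ is added to a bundle $B$. It suffices to consider the new bundle $B+e$ and an agent $k\in A$ who sees it. Since $e\notin F_k$, the choice of $i$ gives $c(B)=\ell_i\le\ell_k$ before the addition. Item $e$ is a cheapest item of $B+e$, so $\hat c(B+e)=c(B)$. Hence $B+e$ is EFX-feasible to $k$.

For the cost bound we follow Graham~\cite{Graham}. Let $r=n-d_k$, and fix $r$ bundles seen by $k$ before the addition. Each costs at least $c(B)$, so
\[
c(B)\le c(M\setminus F_k)/r\le\mu_k .
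\]
The bound follows if $c(e)\le\mu_k/3$.

Now suppose that $c(e)>\mu_k/3$ and $c(B+e)>\mu_k$. Let $S\subseteq M\setminus F_k$ consist of $e$ and the items of the $r$ bundles. Every item of $S$ costs at least $c(e)$. Give an item of $S$ weight $1$ if it costs more than $\mu_k-c(e)$, and weight $1/2$ otherwise. Each of the $r$ bundles costs more than $\mu_k-c(e)\ge0$, so it has weight at least $1$. Thus $S$ has weight greater than $r$.

On the other hand, a set of cost at most $\mu_k$ contains at most two items of $S$. If it contains an item of weight $1$, it contains no other item of $S$. The division defining $\mu_k$ therefore shows that $S$ has weight at most $r$, a contradiction.
\end{proof}

Every agent sees her own bundle. When she leaves $A$ she keeps that bundle, and the other bundles only grow or change hands. Hence both guarantees of Lemma~\ref{lem:poly} hold for her final bundle. If we maintain a table of which agent sees which bundle, each iteration takes $O(n^2)$ operations. This proves the following theorem.

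\begin{theorem}\label{thm:poly}
For sparse $\infty$-restricted instances with additive costs, Algorithm~\ref{alg:poly} computes an EFX allocation with $c_i(X_i)\le\frac43\mu_i$ for all $i\in N$, using $O(m\log m+mn^2)$ operations.
\end{theorem}

\subsection{Tightness of the Threshold}

\begin{theorem}\label{thm:tight}
For every $1\le a<n$ and $b=n+1-a$, there is an additive $\infty$-restricted instance with at most $a$ conflicts per item and at most $b$ per agent that has no EF1 allocation. Moreover, for additive costs, deciding whether an EFX allocation exists is NP-complete even when $n=3$ and $a=b=2$.
\end{theorem}
\begin{proof}
Take $b$ items of cost $1$. Let $a$ agents be in conflict with all of them, and let the others have no conflicts. The remaining $b-1$ agents share $b$ items, so one of them receives at least two. After removing one item she still envies an empty bundle.

The decision problem is in NP. For hardness we reduce from \textsc{Partition}~\cite{GJ}, which asks whether positive integers with sum $2T$ can be split into two sets of sum $T$. For each integer, create an item of that cost with no conflicts. Add two items of cost $T$, both in conflict with agents $1$ and $2$.

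Agent~$3$ must receive both additional items, so $\hat c_3(X_3)\ge T$. EFX therefore requires $c(X_1)\ge T$ and $c(X_2)\ge T$, which gives an equal split. Conversely, an equal split between agents $1$ and $2$ gives an EFX allocation.
\end{proof}

\section{EFX and Efficiency with Both Conflicts and Bids}

In this section costs are additive and $c_i(e)\in\{0,c(e),\infty\}$, with $c_i(e)=\infty$ exactly when $e\in F_i$. Agent $i$ \emph{bids} on $e$ if $c_i(e)=0$. As in~\cite{LWZ}, let $M^0$ be the set of items with at least one bid, and let $M^+=M\setminus M^0$. Provided that every item can be given to some agent, the optimal social cost is $c(M^+)$.

Bids cause no difficulty for the weaker version of EFX in which an agent removes only items of positive cost to her.

\begin{corollary}
For every sparse instance with bids, one can compute in polynomial time an allocation of minimum social cost such that $c_i(X_i-e)\le c_i(X_j)$ for all $i,j\in N$ and all $e\in X_i$ with $c_i(e)>0$.
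\end{corollary}
\begin{proof}
The instance restricted to $M^+$ is sparse and $\infty$-restricted. Run Algorithm~\ref{alg:poly} on it, and then give every item of $M^0$ to a bidder. The second step changes no agent's own cost, and it makes no bundle cheaper for anyone.
\end{proof}

Under EFX itself, an agent who holds an item she bid on must envy nobody. We meet this requirement under an additional assumption.

\begin{definition}[Spare Agents]
A set $Q\subseteq N$ is \emph{spare} if every item of $M^0$ has a bidder outside $Q$.
\end{definition}

\begin{theorem}\label{thm:bids}
Let $d\ge1$, and suppose that every agent and every item has at most $d$ conflicts. Given a spare set $Q$ of $3d$ agents, one can compute in polynomial time an EFX allocation with social cost at most $2\,c(M^+)$. For every $d$, the factor $2$ is optimal.
\end{theorem}

A spare set of size $3d$ exists if $3d$ agents submit no bids. It also exists if $n\ge3d$, every item of $M^0$ has at least two bidders, and $|M^0|<(n/(3d))^2$. Indeed, a uniformly random set of $3d$ agents then contains all bidders of a given item with probability at most $(3d/n)^2$.

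\subsection{Description of the Algorithm}

We allocate $M^0$ by the last-modifier rule of~\cite{LWZ}, in which agents add their bids to their favorite bundles. The remaining agents must accept the bundles that are left over. We therefore build a partition of $M^+$ that can be assigned whichever bundles are taken. This resembles fair division with a secretive agent~\cite{ABR}.

\paragraph{Phase 1: Partition the items of $M^+$.}
We maintain $n$ bundles and a set $A\subseteq Q$ of \emph{active} agents. A bundle is either \emph{public} or \emph{reserved}, and each reserved bundle has its own \emph{owner} in $Q\setminus A$. Initially $A=Q$, and all bundles are empty and public.

For a family $\mathcal F$ of public bundles, let $\Gamma(\mathcal F)$ be the set of active agents who see at least one of them. The family is \emph{tight} if
\[
0<|\mathcal F|=|\Gamma(\mathcal F)|<|A| .
\]
After each addition of an item, we repeat the following step while a tight family $\mathcal F$ exists. We match its bundles to distinct agents of $\Gamma(\mathcal F)$ who see them, reserve the bundles for these agents, and remove these agents from $A$.

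The \emph{candidates} of a public bundle are the active agents who see it. The only candidate of a reserved bundle is its owner. An unallocated item of $M^+$ \emph{fits} a bundle if some candidate of that bundle has no conflict with it. We add the items in two stages.
\begin{itemize}
\item \emph{Stage 1.} Take a bundle of minimum inherent cost. If some item fits it, add the most costly such item and repeat. Otherwise go to Stage~2.
\item \emph{Stage 2.} Process the remaining items of $M^+$ in non-increasing order of cost. Add each one to the cheapest public bundle that it fits.
\end{itemize}
A bundle is \emph{regular} if it receives no item in Stage~2.

\paragraph{Phase 2: Add the items of $M^0$.}
Each agent $i\in N\setminus Q$ takes one turn. She chooses a bundle minimizing $c_i$, public or reserved, and adds to it all unallocated items that she bids on. We say that she \emph{modifies} the bundle, even if she adds nothing. Since $Q$ is spare, all items of $M^0$ are placed.

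\paragraph{Phase 3: Assign the bundles.}
Every modified bundle goes to its last modifier, and every unmodified reserved bundle goes to its owner. Next, each agent outside $A$ who has no bundle takes a remaining regular bundle that she sees. Finally, the remaining bundles are matched to agents of $A$ who see them.

\subsection{Fairness Guarantee}

\begin{lemma}\label{lem:hall}
Phase~1 is well defined and runs in polynomial time. Throughout the phase:
\begin{enumerate}
\item[(i)] every owner sees her bundle, and no active agent sees a reserved bundle;
\item[(ii)] $|A|\ge2d$;
\item[(iii)] $|\Gamma(\mathcal F)|\ge|\mathcal F|$ for every family $\mathcal F$ of at most $|A|$ public bundles.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially the three properties hold and no family is tight.

Suppose that we reserve a tight family $\mathcal F$. The matching exists by (iii) and Hall's theorem. All active agents who see a bundle of $\mathcal F$ leave $A$, so (i) is preserved. At least one agent stays active, and she has a conflict in every reserved bundle. Hence there are at most $d$ reserved bundles, which gives (ii).

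To check (iii), let $\mathcal G$ be a family of at most $|A|-|\mathcal F|$ other public bundles, where $A$ is the active set before the step. Then $|\Gamma(\mathcal F\cup\mathcal G)|\ge|\mathcal F|+|\mathcal G|$. Thus at least $|\mathcal G|$ agents of $\Gamma(\mathcal G)$ stay active.

Now suppose that an item is added to a bundle $B$. At this moment no family is tight. Since the item fits, some candidate sees the new bundle. This preserves (i), and it gives (iii) for the family $\{B\}$ if $B$ is public. Consider a family of $k$ public bundles that contains $B$, where $2\le k\le|A|$. Its other $k-1$ bundles are unchanged and do not form a tight family. So at least $k$ active agents see one of them, and (iii) is preserved.

In Stage~2, some active agent has no conflict with the current item, since $|A|>d$. She sees at least $n-d>0$ bundles, all of which are public by (i). The item fits these bundles, so it can be placed.

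It remains to find tight families. Every tight family is contained in the set $\mathcal U_i$ of public bundles not seen by $i$, for some $i\in A$. Note that $|\mathcal U_i|\le d<|A|$. For every $i\in A$ and $B\in\mathcal U_i$, try to match $\mathcal U_i$, together with a second copy of $B$, to active agents who see these bundles. By (iii) and Hall's theorem, this fails exactly when some tight subfamily of $\mathcal U_i$ contains $B$. In that case a set violating Hall's condition gives such a family.
\end{proof}

\begin{lemma}\label{lem:feasible}
At the end of Phase~1, every bundle is EFX-feasible to each of its candidates. Every regular bundle is EFX-feasible to every agent who sees it, and at most $d$ bundles are not regular.
\end{lemma}
\begin{proof}
The set of candidates of a bundle only shrinks. Hence an item that does not fit a bundle never fits it later. In both stages, the item added to a bundle is a most costly item that fits it. Therefore each bundle receives its items in non-increasing order of cost, and $\hat c(B+e)=c(B)$ whenever $e$ is added to $B$.

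Empty bundles are EFX-feasible to everyone. For any other bundle, consider its last addition, from $B$ to $B+e$. If this occurs in Stage~1, then $B$ is a cheapest bundle. So $B+e$ is EFX-feasible to every agent who sees it.

If it occurs in Stage~2, let $i$ be a final candidate of the bundle. At the time of the addition she is active and has no conflict with $e$. Every bundle that she sees is then public by Lemma~\ref{lem:hall}(i), and $e$ fits it. All these bundles cost at least $c(B)$, so $B+e$ is EFX-feasible to her. In both cases feasibility persists as the other bundles grow.

When Stage~1 ends, the chosen bundle has a candidate by Lemma~\ref{lem:hall}, and every remaining item of $M^+$ is a conflict of hers. Hence Stage~2 places at most $d$ items.
\end{proof}

\begin{lemma}\label{lem:final}
Phase~3 produces an EFX allocation, in which the holder of a modified bundle envies nobody.
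\end{lemma}
\begin{proof}
On her turn an agent sees at least $n-d>0$ bundles, so she sees the bundle that she chooses. Her additions do not change its cost for her. If she is its last modifier, it does not change again, while the other bundles only grow. Thus she envies nobody. Each agent modifies at most one bundle and owners modify none, so the first step of Phase~3 gives each agent at most one bundle.

The bundles left after this step are public and unmodified, and no agent of $A$ has been served. Whenever an agent outside $A$ is about to choose, at least $|A|+1\ge2d+1$ bundles remain. At most $d$ of them contain a conflict of hers, and at most $d$ are not regular. Hence she can choose a regular bundle that she sees. The last $|A|$ bundles can be matched to $A$ by Lemma~\ref{lem:hall}(iii) and Hall's theorem.

By Lemma~\ref{lem:feasible}, every unmodified bundle was EFX-feasible to its recipient at the end of Phase~1. Phase~2 only enlarges other bundles, so it still is.
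\end{proof}

\subsection{Efficiency Guarantee}

The upper bound adapts the counting argument of~\cite{LWZ}.

\begin{lemma}\label{lem:cost}
The allocation satisfies $sc(\bX)\le2\,c(M^+)$.
\end{lemma}
\begin{proof}
The holder of a bundle modified at most once pays only for items of $M^+$. These agents pay at most $c(M^+)$ in total.

Let $u$ bundles be unmodified, and let $t$ bundles be modified at least twice. We may assume $t>0$. There are $n-3d$ modifications, so $n-3d\ge(n-u)+t$, which gives $u\ge t+3d$. The holder of one of the $t$ bundles therefore sees at least $u-d\ge t$ unmodified bundles. Their total cost is at most $c(M^+)$. She envies nobody by Lemma~\ref{lem:final}, so she pays at most $c(M^+)/t$. Summing over the $t$ holders proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $d\ge1$ and $\rho<2$, some instance satisfies the assumptions of Theorem~\ref{thm:bids} and has no EFX allocation of social cost at most $\rho\,c(M^+)$.
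\end{lemma}
\begin{proof}
Take $2k+3d$ agents and no conflicts. There are $k+3d$ items of cost $1$ with no bids. Each of the first $2k$ agents is the only bidder on one further item, of inherent cost $1-\epsilon$, where $0<\epsilon<1$. The last $3d$ agents form a spare set.

Suppose that an EFX allocation gives fewer than $k$ items of $M^0$ to non-bidders. Then fewer than $2k+3d$ agents pay anything, so some agent pays nothing. Her bundle contains at most the item that she bids on, and costs at most $1-\epsilon$ to everyone. By EFX, each item of cost $1$ must then form a bundle by itself. At least $k$ of these bundles are held by bidders. The items that these agents bid on go to non-bidders, a contradiction.

Thus every EFX allocation has social cost at least $k+3d+k(1-\epsilon)$, while $c(M^+)=k+3d$. The ratio tends to $2$ as $k\to\infty$ and $\epsilon\to0$.
\end{proof}

Phases~2 and~3 take polynomial time, so Lemmas~\ref{lem:hall}--\ref{lem:lower} prove Theorem~\ref{thm:bids}.

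\section{Conclusion and Open Problems}

For $\infty$-restricted instances with at most $a$ conflicts per item and $b$ per agent, where $1\le a<n$ and $b\ge1$, we showed that EFX is guaranteed exactly when $a+b\le n$. With bids, additive costs and at most $d$ conflicts per agent and per item, we obtained EFX and a tight $2$-approximation of the social cost, given $3d$ spare agents.

Two questions remain open. First, does every sparse instance with bids admit an EFX allocation, even without spare agents? Second, can sparsity in Theorem~\ref{thm:main} be replaced by the weaker condition that every set of at most $n$ items can be matched to distinct agents without conflicts? This condition is necessary if EFX allocations are to exist for every subset of the items and all positive costs.

\end{document}
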